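# ULAM STABILITY FOR APPROXIMATE MINIMA: FROM THE ATTOUCH–WETS TOPOLOGY TO THE HAUSDORFF DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst and Théra characterized, among proper lower semicontinuous convex functions bounded below on a real normed space, those whose ε-approximate minima are Hausdorff upper semicontinuous under Attouch–Wets perturbations: their sublevel sets must have bounded boundaries. We solve this problem, for each fixed ε > 0, for the epigraphical distance defined by any positive nondecreasing weight $w$. This scale contains both the Attouch–Wets topology and the Hausdorff distance. If $\liminf_{t\to\infty}w(t)/t>0$, the criterion is a bounded boundary. For every other unbounded weight, it is a boundary bounded modulo the lineality space, taken in the completion. For bounded weights, it is right continuity of the sublevel sets. When $w$ is unbounded, an unstable function has arbitrarily small convex perturbations producing an infinite error, while a stable function with a bounded minimizing sequence obeys a Lipschitz estimate. We also solve the problem for quasiconvex functions and perturbations, where all unbounded weights give the same criterion.

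*Mathematics Subject Classification.* 49J53, 49K40, 52A07.

*Key words and phrases.* Ulam stability, approximate minima, weighted epigraphical distance, lineality space, quasiconvex function.

## 1. Statement of the problem

Throughout, $X$ is a real normed space with closed unit ball $B_X$, dual $X^\star$ and completion $\widehat X$. The product $X\times\mathbb R$ carries the box norm, and $e(A,C)=\sup_{x\in A}\operatorname{dist}(x,C)$ is the excess of $A$ over $C$.

Let $\mathcal Q_b(X)$ be the class of proper functions $f:X\to\mathbb R\cup\{+\infty\}$ that are bounded below and have closed convex sublevel sets. Let $\Gamma_b(X)$ consist of its convex members. For $\varepsilon>0$, set
$$\mathfrak A_\varepsilon(f)=\{x\in X: f(x)\le \inf_X f+\varepsilon\}.$$

Ernst and Théra [8, Theorem 1] proved the following for $f\in\Gamma_b(X)$. One has $e(\mathfrak A_\varepsilon(f_n),\mathfrak A_\varepsilon(f))\to0$, for every $\varepsilon>0$ and every sequence in $\Gamma_b(X)$ that Attouch–Wets converges to $f$, if and only if all sublevel sets of $f$ have bounded boundaries.

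This condition excludes even the function $(x_1,x_2)\mapsto|x_2|$. However, the Attouch–Wets topology leaves a perturbation free far from the origin, and the counterexamples in [8] use that freedom by truncating the epigraph. We determine how much control at infinity is needed before further functions become stable, which functions these are, and what happens when convexity is relaxed to quasiconvexity.

**1.1. Ulam stability relative to a weight.** A *weight* is a nondecreasing function $w:[0,\infty)\to(0,\infty)$. For $f,g\in\mathcal Q_b(X)$, put
$$d_w(f,g)=\sup_{z\in X\times\mathbb R}\frac{|\operatorname{dist}(z,\operatorname{epi}f)-\operatorname{dist}(z,\operatorname{epi}g)|}{w(\|z\|)}\in[0,+\infty].\tag{1}$$
If $d_w(f,g)<\delta$, then
$$\text{each point } z \text{ of either epigraph is at distance less than } \delta w(\|z\|) \text{ from the other.}\tag{2}$$

For $w=1$, (1) is the Hausdorff distance between the epigraphs. Convergence for any $d_w$ implies uniform convergence of the distance functions on bounded sets, which is Attouch–Wets convergence. The converse holds if $w(t)/t\to\infty$, because the numerator in (1) is at most $\|z\|$ plus the larger of the distances from the origin to the two epigraphs.

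The weight $1+t$ already gives a strictly finer topology when $X\neq\{0\}$. Indeed, the indicator functions of the balls $nB_X$ Attouch–Wets converge to $0$, but stay at distance at least $1$ from it.

Let $\mathcal F$ be $\Gamma_b(X)$ or $\mathcal Q_b(X)$. We call $f\in\mathcal F$ *$w$-stable in $\mathcal F$ at level $\varepsilon$* if
$$e(\mathfrak A_\varepsilon(g),\mathfrak A_\varepsilon(f))\to0\qquad\text{as } d_w(f,g)\to0,\ g\in\mathcal F.$$

**1.2. Three conditions on the approximate minima.** Once $f$ and $\varepsilon$ are fixed, we write
$$C=\mathfrak A_\varepsilon(f),\qquad \omega(t)=e(\mathfrak A_{\varepsilon+t}(f),C).$$
Let $\widehat C$ be the closure of $C$ in $\widehat X$, and let $N=\{v\in\widehat X:\widehat C+\mathbb Rv=\widehat C\}$ be its lineality space. We consider the following conditions.

- **(B)** The boundary $\partial C$ of $C$ in $X$ is bounded.
- **(L)** $\partial\widehat C\subset N+\kappa B_{\widehat X}$ for some $\kappa\ge0$.
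- **(R)** $\omega(t)\to0$ as $t\downarrow0$.

For convex $f$, we shall see that (B) ⇒ (L) ⇒ (R). The three conditions differ already on $\mathbb R^2$. The function $|x_2|$ satisfies (L) but not (B), and the indicator function of a quadrant satisfies (R) but not (L). The function equal to $x_1^2/x_2$ for $x_2\ge1$, and to $+\infty$ elsewhere, violates (R).

**1.3. Earlier results.** The stability of coercive convex functions follows from the work of Beer and Lucchetti [6]. Lipschitz estimates for approximate minima of convex functions are due to Attouch and Wets [3] (see also [11, Theorem 7.69]), and Royset [12] gives estimates without convexity. Those estimates concern truncated distances, which see only a fixed ball. For the full excess, the closest result known to us is [8].

Functions that are coercive modulo a subspace are classical in existence and duality theory [4]. On reflexive spaces, Adly, Ernst and Théra [1] characterized semicoercivity by the existence of minimizers under uniform perturbations. Conditions akin to (R) belong to the theory of well-behaved functions [5]. Distances of the form (1), with an exponential weight, go back to Busemann [7].

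We borrow three techniques. Lemma 5 adapts Hyers' iteration [9], with power-type errors as in [2]. Lemma 6 is Robinson's error-bound argument [10]. Proposition 2 combines the usual local comparison of sublevel sets [3, 12] with the intermediate-value argument of [8, Proposition 1].

**1.4. Scope and plan of the article.** For every real normed space and every fixed $\varepsilon>0$, Theorems 1 and 3 give the following necessary and sufficient conditions for $w$-stability.

| Weight | In $\Gamma_b(X)$ | In $\mathcal Q_b(X)$ |
|---|---|---|
| $\liminf_{t\to\infty}w(t)/t>0$ | (B) | (B) and (R) |
| $w$ unbounded, $\liminf_{t\to\infty}w(t)/t=0$ | (L) | (B) and (R) |
| $w$ bounded | (R) | (R) |

The theorem of [8] is the convex case with $w(t)=(1+t)^2$. The last row is elementary and is included for completeness. The main work lies in the second row, where convex perturbations must be built within an allowance that grows arbitrarily slowly, even when $C$ has no recession direction.

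Theorem 2 adds that, for convex functions and weights $(1+t)^p$ with $p>0$, the criteria are unchanged if the error at $x$ is divided by $(1+\|x\|)^q$, where $0\le q<\min(p,1)$. This range is sharp.

Section 2 contains the geometric tools. Section 3 gives the estimates, the constructions and the theorems.

## 2. Closed and convex sets with an unbounded boundary

**2.1. Gauges and completions.** A *gauge* is a continuous, concave, unbounded weight $\theta$. By concavity,
$$\theta(\lambda t)\le\lambda\theta(t)\quad(\lambda\ge1),\qquad \theta(at+b)\le\Big(\max(a,1)+\frac{\theta(b)}{\theta(0)}\Big)\theta(t)\quad(a,b\ge0).\tag{3}$$
In particular, moving the origin of $X\times\mathbb R$ changes $d_\theta$ by at most a constant factor.

**Lemma 1.** *Every unbounded weight $w$ majorizes a gauge.*

*Proof of Lemma 1:* Let $a=w(0)/2$. Choose $0=t_0<t_1<\cdots$ with nondecreasing increments and $w(t_k)\ge(k+2)a$. Interpolate linearly between the values $\theta(t_k)=(k+1)a$. Then $\theta$ is a gauge, and $\theta\le(k+2)a\le w$ on $[t_k,t_{k+1}]$. △

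For gauges, (2) has a converse.

**Lemma 2.** *Let $\theta$ be a gauge and $f\in\mathcal Q_b(X)$. There is a constant $c$ with the following property. If $g\in\mathcal Q_b(X)$, $0<\eta\le1$, and each point $z$ of either epigraph is at distance at most $\eta\theta(\|z\|)$ from the other, then $d_\theta(f,g)\le c\eta$.*

*Proof of Lemma 2:* Applying the hypothesis to a fixed point of $\operatorname{epi}f$, we see that both epigraphs meet a ball about the origin whose radius $b$ depends only on $f$ and $\theta$.

Let $z\in X\times\mathbb R$ and $0<\xi\le1$. In one epigraph, choose $z'$ realizing the distance from $z$ up to $\xi$. Then $\|z'\|\le2\|z\|+b+1$, so the distance from $z$ to the other epigraph is at most
$$\|z-z'\|+\eta\theta(2\|z\|+b+1).$$
Let $\xi\to0$, exchange the epigraphs, and use (3). △

For $f\in\Gamma_b(X)$, let $\widehat f\in\Gamma_b(\widehat X)$ be the function whose epigraph is the closure of $\operatorname{epi}f$ in $\widehat X\times\mathbb R$. It has the same infimum as $f$. A function is *invariant* under a subspace if translation by any vector of that subspace leaves it unchanged.

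**Lemma 3.** *Let $f,g\in\Gamma_b(X)$, $\varepsilon>0$, and let $w$ be a weight.*

*i) $\mathfrak A_\varepsilon(\widehat f)=\widehat C$, and $\widehat f$ is invariant under $N$.*

*ii) $d_w(\widehat f,\widehat g)=d_w(f,g)$.*

*iii) If the epigraph of $h\in\Gamma_b(\widehat X)$ has nonempty interior, then $h|_X\in\Gamma_b(X)$ and $\widehat{h|_X}=h$.*

*Proof of Lemma 3:* Put $\lambda=\inf f+\varepsilon$ and choose $x_1$ with $f(x_1)<\lambda$. If $\widehat f(x)\le\lambda$, take $(y_n,s_n)\in\operatorname{epi}f$ tending to $(x,\lambda)$. For each $\alpha\in(0,1)$, the point $(1-\alpha)y_n+\alpha x_1$ eventually belongs to $C$. Thus $x\in\widehat C$. The reverse inclusion is immediate.

The closed convex set $\operatorname{epi}\widehat f$ contains $(x_1+N)\times\{\lambda\}$, so it is invariant under $N\times\{0\}$. This proves i).

For ii), note that each point of $\widehat X\times\mathbb R$ is a limit of points of $X\times\mathbb R$ with the same norm. For iii), a closed convex set with nonempty interior is the closure of its intersection with any dense subspace. △

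**Remark 1.** By [8, Proposition 4], a closed convex set has bounded boundary exactly when it is bounded, is the whole space, or lies in a one-dimensional ambient space. Applying this in $\widehat X/N$, we find that (L) holds exactly when $\widehat C$ is bounded modulo $N$ or is a closed half-space.

For convex $f$, this says that $\widehat f$ induces a coercive function on $\widehat X/N$, or that $\dim\widehat X/N=1$. By Lemma 3, $N$ is the largest subspace leaving $\widehat f$ invariant. Hence (B) and (L) do not depend on $\varepsilon$, and (B) implies (L). Under (L), $f$ has a bounded minimizing sequence except possibly when $\widehat C$ is a half-space.

**2.2. The geometry behind instability.** An unbounded boundary can always be detected by a linear change of variables close to the identity.

**Lemma 4.** *Let $C\subset X$ be closed and convex, with unbounded boundary, and let $\gamma>0$. There is a linear automorphism $S$ of $X$ such that $S-I$ has rank one,*
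$$\|S-I\|\le\gamma,\qquad\|S^{-1}-I\|\le\gamma,\qquad e(SC,C)=+\infty.$$
*If $\widehat C$ contains a line, one can also arrange that*
$$\limsup_{x\in SC,\ \|x\|\to\infty}\frac{\operatorname{dist}(x,C)}{\|x\|}>0.$$

*Proof of Lemma 4:* The set $C$ is unbounded, $C\ne X$, and $\dim X\ge2$. By separation, some unit functional is bounded above on $C$. By the uniform boundedness principle, some other unit functional is not.

The unit sphere of $X^\star$ is connected. It therefore contains arbitrarily close points $x^\star,y^\star$ with $\sup_Cx^\star<\infty$ and $\sup_Cy^\star=\infty$. Choose $u\in X$ with $\langle x^\star,u\rangle=1$ and $\|u\|\le2$, and set
$$Sx=x+\langle y^\star-x^\star,x\rangle u,\qquad S^{-1}x=x-\frac{\langle y^\star-x^\star,x\rangle}{\langle y^\star,u\rangle}\,u.$$
The norm bounds hold when $\|y^\star-x^\star\|$ is small. Since $\langle x^\star,Sx\rangle=\langle y^\star,x\rangle$, we have
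$$\operatorname{dist}(Sx,C)\ge\langle y^\star,x\rangle-\sup_Cx^\star,$$
which is unbounded on $C$.

Now suppose $x_0+\mathbb Rv\subset\widehat C$ with $v\ne0$. Every unit functional $x^\star$ bounded above on $C$ vanishes at $v$. Take $y^\star$ close to $x^\star$ with $\langle y^\star,v\rangle>0$, define $S$ as above, and extend it to $\widehat X$. The points $S(x_0+tv)$ lie in the closure of $SC$ and have norm $O(t)$. Their distance from $\widehat C$ is at least $t\langle y^\star,v\rangle-O(1)$. △

The next lemma describes the two ways in which (L) can fail.

**Lemma 5.** *Let $X$ be a Banach space, and let $C\ni0$ be a closed convex set violating (L). Let $K=\{v:\mathbb R_+v\subset C\}$ be its recession cone. At least one of the following holds.*

*a) There are $x^\star\in X^\star$ bounded below on $C$, and vectors $v\in K$ and $u\notin K$, with $\langle x^\star,v\rangle=\langle x^\star,u\rangle=1$.*

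*b) For every $\beta\in(0,1)$,*
$$\sup_{x\in C\setminus\{0\}}\frac{\operatorname{dist}(2x,C)}{\|x\|^\beta}=+\infty.$$

*Proof of Lemma 5:* Recall that $N=K\cap(-K)$. Suppose first that $K\ne N$, and take $v\in K$ with $-v\notin K$. Separating from $C$ a point $-tv\notin C$, $t>0$, gives $x^\star$ bounded below on $C$ with $\langle x^\star,v\rangle>0$. Normalize this value to $1$.

If the hyperplane $\{x^\star=1\}$ were contained in $K$, then $K$ would contain $\{x^\star\ge0\}$. The set $C$ would be the half-space $\{x^\star\ge\inf_Cx^\star\}$, which satisfies (L). Hence a) holds.

Suppose now that $K=N$ and that b) fails. There are $\beta\in(0,1)$ and $A>0$ such that $\operatorname{dist}(2x,C)\le A\|x\|^\beta$ for all $x\in C$. Starting from any $x_0\in C$, choose $x_{k+1}\in C$ with
$$\|x_{k+1}-2x_k\|\le2A\|x_k\|^\beta.$$
The points $y_k=2^{-k}x_k$ satisfy
$$\|y_{k+1}-y_k\|\le A\,2^{-k(1-\beta)}\|y_k\|^\beta.\tag{4}$$

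Put $A'=A\sum_{k\ge0}2^{-k(1-\beta)}$ and $M_n=\max_{k\le n}\|y_k\|$. Then $M_n\le\|x_0\|+A'M_n^\beta$, whence
$$M_n\le\max(2\|x_0\|,c),\qquad c=(2A')^{1/(1-\beta)}.$$
By (4) and completeness, $y_k$ converges to some $v$. Since $ty_k\in C$ for $0\le t\le2^k$, we have $v\in K=N$. Summing (4) gives
$$\operatorname{dist}(x_0,N)\le A'\max(2\|x_0\|,c)^\beta\qquad(x_0\in C).\tag{5}$$

Apply (5) to all points of $x_0+N\subset C$ and take the infimum. The number $d=\operatorname{dist}(x_0,N)$ then satisfies $d\le A'\max(2d,c)^\beta$. As $\beta<1$, this bounds $d$ independently of $x_0$. Thus $C$ is bounded modulo $N$, contrary to the failure of (L). △

## 3. A characterization of weighted Ulam stability

**3.1. Stability estimates.** In this subsection, $m=\inf_Xf$ and $\lambda=m+\varepsilon$.

**Proposition 1.** *In either $\Gamma_b(X)$ or $\mathcal Q_b(X)$, $w$-stability at level $\varepsilon$ implies (R). The converse holds when $w$ is bounded.*

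*Proof of Proposition 1:* The function $g=\max(f,m+t)$ belongs to the same class as $f$. It satisfies $d_w(f,g)\le t/w(0)$ and $\mathfrak A_\varepsilon(g)=\mathfrak A_{\varepsilon+t}(f)$. Thus stability implies (R).

Suppose $w\le W$ and $d_w(f,g)<\delta$. By (2), $\inf g\le m+W\delta$. Hence $(x,\lambda+W\delta)\in\operatorname{epi}g$ for each $x\in\mathfrak A_\varepsilon(g)$. A second use of (2) gives
$$e(\mathfrak A_\varepsilon(g),C)\le W\delta+\omega(2W\delta),$$
which tends to $0$ with $\delta$ under (R). △

**Lemma 6.** *Let $f\in\Gamma_b(X)$ be invariant under a subspace $V$, and suppose $\partial C\subset V+\kappa B_X$. Then $\omega(t)\le ct$ for some $c$ and all $t>0$.*

*Proof of Lemma 6:* Fix $x_1$ with $f(x_1)\le\lambda-\varepsilon/2$, and let $y\in\mathfrak A_{\varepsilon+t}(f)\setminus C$. Let $p=x_1+\alpha(y-x_1)$ be the last point of $[x_1,y]$ in $C$. Then $p\in\partial C$, and convexity gives $\alpha\ge\varepsilon/(\varepsilon+2t)$. Since $p+V\subset C$,
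$$\operatorname{dist}(y,C)\le\operatorname{dist}(y-p,V)=\frac{1-\alpha}{\alpha}\operatorname{dist}(p-x_1,V)\le\frac{2t}{\varepsilon}(\kappa+\|x_1\|).\quad△$$

Together with Lemma 3, this proves (L) ⇒ (R) for convex functions. The next lemma explains the threshold at linear growth.

**Lemma 7.** *Suppose $\liminf_{t\to\infty}w(t)/t=0$. Let $f,g\in\Gamma_b(X)$ satisfy $d_w(f,g)<\infty$. If $f$ is invariant under a subspace $V$, then so is $g$.*

*Proof of Lemma 7:* Take a unit vector $v\in V$, a point $z_0\in\operatorname{epi}f$, and $t_k\to\infty$ with $w(t_k)/t_k\to0$. Put $s_k=t_k-\|z_0\|$. For large $k$, the point $z_0+s_k(v,0)\in\operatorname{epi}f$ has norm at most $t_k$. By (2), there are $z_k\in\operatorname{epi}g$ with $z_k/s_k\to(v,0)$.

For $z\in\operatorname{epi}g$ and $t>0$, the convex combinations $(1-t/s_k)z+(t/s_k)z_k$ tend to $z+t(v,0)$. This limit therefore belongs to $\operatorname{epi}g$. The same argument applies to $-v$. △

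For $f\in\mathcal Q_b(X)$, define
$$\mu(\delta)=\inf\{f(x)-m+\delta\,w(\|(x,f(x))\|):f(x)<+\infty\}.$$
Always $\mu(\delta)\to0$ as $\delta\downarrow0$. If $f$ has a bounded minimizing sequence, then $\mu(\delta)=O(\delta)$.

**Proposition 2.** *Let $f\in\mathcal Q_b(X)$ be invariant under a subspace $V$, with $\partial C\subset V+\kappa B_X$. There is $W>0$ such that, for every $V$-invariant $g\in\mathcal Q_b(X)$ with $d_w(f,g)<\delta$,*
$$e(\mathfrak A_\varepsilon(g),C)\le r(\delta):=W\delta+\omega(\mu(\delta)+2W\delta),\tag{6}$$
*provided $r(\delta)<1$ and $\mu(\delta)+W\delta\le1$.*

*Proof of Proposition 2:* Fix $x_0\in C$, and set
$$\rho=\max(\|x_0\|,\kappa+2,|\lambda|+1),\qquad W=w(\rho),\qquad\tau=\mu(\delta)+W\delta.$$
By (2), $\inf g\le m+\mu(\delta)$. Thus the convex set $D=\{g\le\lambda+\tau\}$ contains $\mathfrak A_\varepsilon(g)$. Applying (2) to $(x_0,\lambda)$ shows that $D$ has a point within $W\delta$ of $C$.

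Let $x\in D$ satisfy $0<\operatorname{dist}(x,C)\le1$. Then $\operatorname{dist}(x,\partial C)\le1$. Since $C$ and $D$ are invariant under $V$, we may translate $x$ and assume $\|x\|\le\kappa+2$. The point $(x,\lambda+\tau)\in\operatorname{epi}g$ now has norm at most $\rho$. By (2), $x$ lies within $W\delta$ of $\mathfrak A_{\varepsilon+\tau+W\delta}(f)$, so $\operatorname{dist}(x,C)\le r(\delta)$.

The image of $D$ under $\operatorname{dist}(\cdot,C)$ is therefore an interval that meets $[0,r(\delta)]$ and misses $(r(\delta),1]$. It must be contained in $[0,r(\delta)]$. △

**3.2. Destabilizing perturbations.** The following construction is the central step. It works for any gauge, however slow its growth.

**Proposition 3.** *Let $f\in\Gamma_b(X)$ violate (L), let $\theta$ be a gauge, and let $\delta>0$. There is $g\in\Gamma_b(X)$ with $g\le f$, $\inf g=\inf f$ and $d_\theta(f,g)<\delta$, such that*
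$$\limsup_{x\in\mathfrak A_\varepsilon(g),\ \|x\|\to\infty}\frac{\operatorname{dist}(x,C)}{\theta(\|x\|^\beta)}>0\qquad\text{for every }\beta\in(0,1).\tag{7}$$
*In particular, $e(\mathfrak A_\varepsilon(g),C)=+\infty$.*

*Proof of Proposition 3:* The epigraph we construct will have nonempty interior. By Lemma 3, we may therefore assume that $X$ is complete. By (3), we may also move the origin so that $\inf f=-\varepsilon$ and $f(0)\le-\varepsilon/2$. Writing $F=\operatorname{epi}f$, we then have
$$0\in C=\{f\le0\},\qquad C\times\{0\}\subset F.$$

Fix $\eta>0$ with $\eta\theta(1)\le1$. In each case of Lemma 5, we define a closed convex set $G$ with
$$F\subset G\subset X\times[-\varepsilon,\infty).$$
It will contain a neighborhood of the origin, be preserved by upward translations, and satisfy
$$\operatorname{dist}(z,F)\le c\eta\,\theta(\|z\|)\qquad(z\in G),\tag{8}$$
with $c$ independent of $\eta$.

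Such a set is the epigraph of some $g\in\Gamma_b(X)$ with $g\le f$ and $\inf g=-\varepsilon$. Moreover, $\mathfrak A_\varepsilon(g)=\{x:(x,0)\in G\}$. By Lemma 2, $d_\theta(f,g)<\delta$ for small $\eta$. It will then remain to check (7).

*Case a).* Let $x^\star,u,v$ be as in Lemma 5, and choose $b\ge0$ with $x^\star\ge-b$ on $C$. If $(x,s)\in F$ and $s>0$, convexity gives $\varepsilon x/(\varepsilon+2s)\in C$. Hence $\langle x^\star,x\rangle\ge-b(1+2s/\varepsilon)$. If $(x,s)\in F$ and $s\le0$, then $x\in C$ and $s\ge-\varepsilon$. Consequently, the continuous affine function
$$\Phi(x,s)=\langle x^\star,x\rangle+b(3+2s/\varepsilon)+1$$
is at least $1$ on $F$. Set
$$G=\{z=(x,s):\ s\ge-\varepsilon,\ \Phi(z)\ge0,\ \operatorname{dist}(z,F)\le\eta\theta(\Phi(z))\}.$$

This set is closed. It is convex because $\operatorname{dist}(\cdot,F)$ is convex and $\theta\circ\Phi$ is concave. Increasing $s$ cannot decrease $\Phi$ or increase the distance to $F$, so upward translations preserve $G$. The set contains $F$ and, since $\theta(0)>0$, a neighborhood of the origin. Relation (8) follows from (3).

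Since $u\notin K$, the nondecreasing function $t\mapsto\operatorname{dist}(tu,C)/t$ is at least some $\gamma>0$ for large $t$. Put $\eta'=\min(\eta,\gamma/\theta(1))$. By (3), $\eta'\theta(t)\le\gamma t$ for $t\ge1$. As $tv\in C$, for large $t$ the segment $[tv,tu]$ contains a point $y_t$ with
$$\operatorname{dist}(y_t,C)=\eta'\theta(t).$$
We have $\langle x^\star,y_t\rangle=t$, so $\Phi(y_t,0)\ge t$ and $(y_t,0)\in G$. Finally, $\|y_t\|\to\infty$ and $\|y_t\|=O(t)$. This proves (7).

*Case b).* Let $T$ be the set of pairs $(a,b)$ such that $at+b\ge\eta\theta(t)$ for all $t\ge0$. Every such pair has $a\ge0$ and $b\ge\eta\theta(0)$. By concavity and continuity,
$$\eta\theta(t)=\inf_{(a,b)\in T}(at+b).$$
Set
$$G=\{z=(x,s):\ s\ge-\varepsilon,\ \operatorname{dist}(z,(1+a)F)\le b\ \text{ for all }(a,b)\in T\}.$$

This set is closed, convex and preserved by upward translations. Since $0\in F\subset(1+a)F$, it contains $F$ and a neighborhood of the origin. For $z\in G$ and $(a,b)\in T$,
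$$\operatorname{dist}(z,F)\le\Big\|z-\frac z{1+a}\Big\|+\frac b{1+a}\le a\|z\|+b.$$
Taking the infimum over $T$ proves (8).

Fix $\beta\in(0,1)$. For $x\in C$, we have $\operatorname{dist}(2x,C)\le\|x\|$. Thus b) supplies points $x\in C$ of arbitrarily large norm for which $\rho=\operatorname{dist}(2x,C)$ satisfies
$$1\le\|x\|^\beta\le\rho\le\|x\|.$$
Put $t=\eta\theta(\rho)/(2\rho)$, which lies in $(0,1/2]$ by (3). Choose $p\in C$ with $\|2x-p\|\le\rho+t\rho/2\le2\rho$. For $0\le a\le1$, convexity gives
$$y_a:=p+a(2x-p)=(1-a)p+2ax\in(1+a)C.$$

We claim that $(y_t,0)\in G$. Let $(a,b)\in T$. If $a\ge t$, then $y_t\in(1+t)C\subset(1+a)C$. If $a<t$, then
$$\operatorname{dist}(y_t,(1+a)C)\le\|y_t-y_a\|\le2(t-a)\rho=\eta\theta(\rho)-2a\rho\le b.$$
Since $(1+a)C\times\{0\}\subset(1+a)F$, the claim follows.

On the other hand,
$$\operatorname{dist}(y_t,C)\ge\rho-(1-t)\|2x-p\|\ge\frac{t\rho}2=\frac{\eta\theta(\rho)}4.$$
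In particular, $\|y_t\|\to\infty$ as $\|x\|\to\infty$. Also $\|y_t\|\le2\|x\|+2\rho\le4\|x\|$, so $\|y_t\|^\beta\le4\rho$. By (3),
$$\operatorname{dist}(y_t,C)\ge\frac\eta{16}\,\theta(\|y_t\|^\beta).$$
This proves (7). △

Quasiconvex perturbations need not preserve invariance under a subspace. This extra freedom makes every unbounded boundary unstable, for every gauge.

**Proposition 4.** *Let $f\in\mathcal Q_b(X)$ violate (B), let $\theta$ be a gauge, and let $\delta,M>0$. There is $g\in\mathcal Q_b(X)$ such that $d_\theta(f,g)<\delta$ and $e(\mathfrak A_\varepsilon(g),C)\ge M$.*

*Proof of Proposition 4:* Move the origin so that $\inf f=-\varepsilon$ and $0\in C=\{f\le0\}$. Given $\eta\in(0,1]$, choose positive numbers $R,R',\gamma$ satisfying
$$\eta\theta(R)\ge M,\qquad\eta\theta(R')\ge M+R+\varepsilon,\qquad\gamma R'\le\min(M,\eta\theta(0)).$$
Let $S$ be given by Lemma 4 for this $\gamma$. Define
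$$A_s=\{x:\operatorname{dist}(x,\{f\le s'\})\le M\ \text{ for all }s'>s\}\qquad(s\ge R),$$
$$A_s=S(\{f\le s\})\cap A_R\qquad(s<R).$$
These sets are closed and convex, increase with $s$, and satisfy $A_s=\bigcap_{s'>s}A_{s'}$. They are empty for $s<-\varepsilon$. Hence they are the sublevel sets of a function $g\in\mathcal Q_b(X)$ with $\inf g\ge-\varepsilon$.

We check that each point $z=(x,s)$ of either epigraph is at distance at most $\eta\theta(\|z\|)$ from the other.

- Suppose $s\ge R$. If $z\in\operatorname{epi}f$, then $z\in\operatorname{epi}g$. If $z\in\operatorname{epi}g$, its distance from $\operatorname{epi}f$ is at most $M\le\eta\theta(R)$.
- Suppose $s<R$ and $\|x\|>R'$. Then $s\ge-\varepsilon$, and $(x,R)$ belongs to the same epigraph as $z$. The first case bounds the distance by $M+R+\varepsilon\le\eta\theta(R')$.
- Suppose $s<R$ and $\|x\|\le R'$. If $z\in\operatorname{epi}g$, then $(S^{-1}x,s)\in\operatorname{epi}f$. If $z\in\operatorname{epi}f$, then $\|Sx-x\|\le M$ gives $Sx\in A_R$, so $(Sx,s)\in\operatorname{epi}g$. In both cases the distance is at most $\gamma R'\le\eta\theta(0)$.

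By Lemma 2, $d_\theta(f,g)<\delta$ for small $\eta$.

The convex set $SC$ contains $0$ and has infinite excess over $C$. It therefore contains a point $y$ with $\operatorname{dist}(y,C)=M$. This point lies in $SC\cap A_R=A_0\subset\mathfrak A_\varepsilon(g)$. △

**3.3. The main results.**

**Theorem 1.** *Let $X$ be a real normed space, $w$ a weight, $f\in\Gamma_b(X)$ and $\varepsilon>0$. Then $f$ is $w$-stable in $\Gamma_b(X)$ at level $\varepsilon$ if and only if it satisfies*

*i) condition (B), when $\liminf_{t\to\infty}w(t)/t>0$;*

*ii) condition (L), when $w$ is unbounded and $\liminf_{t\to\infty}w(t)/t=0$;*

*iii) condition (R), when $w$ is bounded.*

*In cases i) and ii), the following also hold.*

*a) If $f$ is not stable, then for every $\delta>0$ there is $g\in\Gamma_b(X)$ with*
$$d_w(f,g)<\delta,\qquad\inf g=\inf f,\qquad e(\mathfrak A_\varepsilon(g),\mathfrak A_\varepsilon(f))=+\infty.$$

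*b) If $f$ is stable and has a bounded minimizing sequence, there are $c,\delta_0>0$ such that*
$$e(\mathfrak A_\varepsilon(g),\mathfrak A_\varepsilon(f))\le c\,d_w(f,g)$$
*for all $g\in\Gamma_b(X)$ with $d_w(f,g)<\delta_0$.*

*Proof of Theorem 1:* Case iii) is Proposition 1.

Suppose (B) holds in case i). Lemma 6 and Proposition 2, with $V=\{0\}$, give
$$e(\mathfrak A_\varepsilon(g),C)\le c(\delta+\mu(\delta))\tag{9}$$
whenever $\delta$ is small and $d_w(f,g)<\delta$.

Suppose (L) holds in case ii). By Lemma 3, we may pass to $\widehat X$, where $\widehat f$ is invariant under $N$. By Lemma 7, so is $\widehat g$ whenever $d_w(f,g)<\infty$. Lemma 6 and Proposition 2, with $V=N$, again give (9).

In both cases, (9) proves stability. If $f$ has a bounded minimizing sequence, then $\mu(\delta)=O(\delta)$, and letting $\delta\downarrow d_w(f,g)$ proves b).

Suppose (B) fails in case i). Take $S$ from Lemma 4 and put $g=f\circ S^{-1}$. Then $\inf g=\inf f$ and $\mathfrak A_\varepsilon(g)=SC$, so the excess is infinite. Each point $z$ of either epigraph lies within $\gamma\|z\|$ of the other. Since $w$ majorizes a positive multiple of the gauge $1+t$, Lemma 2 gives $d_w(f,g)=O(\gamma)$.

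Suppose (L) fails in case ii). Choose a gauge $\theta\le w$ by Lemma 1, and apply Proposition 3, noting that $d_w\le d_\theta$.

These two constructions prove the necessity of the conditions, as well as a). △

**Remark 2.** If $\dim X\ge2$ and $x^\star\ne0$, the function $|\langle x^\star,\cdot\rangle|$ satisfies (L) and (R), but not (B). Thus, in dimension at least two, the criterion of Ernst and Théra describes $w$-stability in $\Gamma_b(X)$ *if and only if* $\liminf w(t)/t>0$.

**Remark 3.** The extra hypothesis in b) cannot be dropped. Take $f(x)=e^x$ on $\mathbb R$ and $g_t=\max(f,t)$, for small $t>0$. The excess is $\log(1+t/\varepsilon)$. For any gauge $\theta\le w$, Lemma 2 gives $d_w(f,g_t)=O(t/\theta(|\log t|))=o(t)$.

**Remark 4.** Let $A:X\to Y$ be a bounded linear operator between Banach spaces, and let $f(x)=\|Ax-y\|^2$. The set $C$ contains a translate of a positive multiple of $\{x:\|Ax\|\le1\}$, and is contained in another multiple. Hence $N=\ker A$, and $C$ is not a half-space. By Remark 1, (L) holds exactly when $\{x:\|Ax\|\le1\}$ is bounded modulo $\ker A$. For the weights in ii), a least-squares problem is therefore stable in $\Gamma_b(X)$ exactly when $A$ has closed range.

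One might expect more functions to become stable if larger errors were tolerated at distant points. For $q\ge0$, define
$$e_q(D,C)=\sup_{x\in D}\frac{\operatorname{dist}(x,C)}{(1+\|x\|)^q}.$$
The next theorem identifies the first exponent at which this happens.

**Theorem 2.** *Let $w(t)=(1+t)^p$ with $p>0$, let $0\le q<\min(p,1)$, and let $f\in\Gamma_b(X)$ and $\varepsilon>0$. Then*
$$e_q(\mathfrak A_\varepsilon(g),\mathfrak A_\varepsilon(f))\to0\qquad\text{as }d_w(f,g)\to0,\ g\in\Gamma_b(X),$$
*if and only if $f$ satisfies (B) when $p\ge1$, or (L) when $p<1$. Otherwise, this excess is infinite for some $g\in\Gamma_b(X)$ arbitrarily close to $f$.*

*For $q=\min(p,1)$, the characterization fails already on $\mathbb R^2$.*

*Proof of Theorem 2:* Sufficiency follows from Theorem 1, since $e_q\le e$.

If (L) fails, apply Proposition 3 with $\theta(t)=(1+t)^{\min(p,1)}$. Choosing $\beta<1$ with $\beta\min(p,1)>q$ in (7) shows that $e_q$ is infinite.

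The remaining case is that $p\ge1$, (L) holds, and (B) fails. Since $C=\widehat C\cap X$, we have $\partial C\subset\partial\widehat C$, and hence $N\ne\{0\}$. Take $g=f\circ S^{-1}$, with $S$ given by the second part of Lemma 4. As in Theorem 1, $d_w(f,g)$ can be made arbitrarily small. The excess $e_q$ is infinite because $q<1$.

For the last assertion, let $f$ be the indicator function of $C=\mathbb R_+^2$, which violates both (B) and (L). Suppose $d_w(f,g)<\delta\le1$. By (2), there is $x_0$ with $\|x_0\|<\delta$ and $g(x_0)<\delta$. The convex set $D=\{g\le\varepsilon+1\}$ thus contains both $x_0$ and $\mathfrak A_\varepsilon(g)$. Again by (2),
$$\operatorname{dist}(x,C)\le\delta(2+\varepsilon+\|x\|)^p\qquad(x\in D).$$
This gives $e_p(D,C)=O(\delta)$, which settles $p\le1$.

For $p>1$, let $x\in D$ and $\alpha=1/(1+\|x\|)$. Apply the last inequality to $(1-\alpha)x_0+\alpha x\in D$, whose norm is at most $2$. Since $C$ is a cone, we obtain
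$$\alpha\operatorname{dist}(x,C)\le\delta\big(1+(4+\varepsilon)^p\big).$$
Hence $e_1(D,C)=O(\delta)$. △

We finish with quasiconvex functions. The next theorem includes the Attouch–Wets topology on $\mathcal Q_b(X)$.

**Theorem 3.** *Let $X$ be a real normed space, $w$ a weight, $f\in\mathcal Q_b(X)$ and $\varepsilon>0$.*

*i) If $w$ is unbounded, $f$ is $w$-stable in $\mathcal Q_b(X)$ at level $\varepsilon$ if and only if both (B) and (R) hold. If $w$ is bounded, the criterion is (R) alone.*

*ii) Condition (B) implies (R) if $f$ is convex or $X$ is finite-dimensional. On every infinite-dimensional $X$, some member of $\mathcal Q_b(X)$ satisfies (B) but not (R).*

*Proof of Theorem 3:* Proposition 1 settles bounded weights and shows that (R) is always necessary. For unbounded weights, (B) is necessary by Lemma 1 and Proposition 4. Conversely, (B) and (R) imply stability by Proposition 2 with $V=\{0\}$. This proves i).

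For convex $f$, the implication in ii) follows from Lemma 6. Suppose that $X$ is finite-dimensional, (B) holds, and (R) fails. There is $a>0$ with $\omega(1/n)>a$ for all $n$. The convex set $\mathfrak A_{\varepsilon+1/n}(f)$ contains $C$, so it contains a point $x_n$ with
$$\operatorname{dist}(x_n,C)=\operatorname{dist}(x_n,\partial C)=a.$$
By (B), the sequence $(x_n)$ is bounded. Any cluster point belongs to $C$ by lower semicontinuity, yet is at distance $a$ from $C$, a contradiction.

Finally, let $X$ be infinite-dimensional. Choose linearly independent functionals $x_1^\star,x_2^\star,\dots$, and set
$$Y_n=\bigcap_{k\le n}\ker x_k^\star,\qquad Y=\bigcap_nY_n.$$
Define $f=0$ on $B_X\cap Y$, $f=\varepsilon+1/n$ on $B_X\cap(Y_n\setminus Y_{n+1})$, and $f=+\infty$ elsewhere. Its sublevel sets are closed, convex and bounded, so $f\in\mathcal Q_b(X)$ and (B) holds. However,
$$C=B_X\cap Y,\qquad\mathfrak A_{\varepsilon+1/n}(f)=B_X\cap Y_n.$$
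Since $Y$ is a proper closed subspace of $Y_n$, Riesz's lemma gives $\omega(1/n)=1$ for every $n$. Thus (R) fails. △
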